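# Universal Filtering with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence passes through a known channel that deletes, inserts and substitutes symbols. The clean symbols behind each new output must be estimated causally, from a single trace whose alignment is never revealed. Under a rank condition, and at any deletion rate below one, we construct a filter that competes with $N$ arbitrary filters on every sequence. Its regret after $n$ steps is polynomially small in $r=(\ln N)/n$.

For the standard channel with deletion, insertion and transmission probabilities $\delta,\iota,\tau$, we determine the optimal exponent over losses of finite span. The minimax regret has order $\sqrt r$ if $\delta<\tau$. Otherwise it is $r^{(\tau+\iota)/(2(\delta+\iota))}$ up to logarithmic factors. The deletion channel thus has a phase transition at $\delta=1/2$, beyond which filtering is strictly harder than prediction. We also attain the finite-state filterability of every sequence and, on the standard channel, the Bayes-optimal edit distance of every stationary source.

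## 1 Introduction

Estimation of a noise-corrupted individual sequence goes back to the compound decision problem of Robbins [15]. For a discrete memoryless channel (DMC) of full row rank, the DUDE [17] competes with sliding-window denoisers and is optimal for all stationary sources. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [18] treated the causal problem with an arbitrary finite set of experts. They regard a filter as a predictor of a map from the next noisy symbol to a reconstruction, estimate the loss of that map without bias, and obtain the regret $O(\sqrt{(\ln N)/n})$ of noiseless prediction. Related work covers noise with memory [19], two arbitrary noncausal denoisers [13], and sequencing errors in a run-length representation [9]. All of these works assume that input and output are aligned.

A separate line of research concerns channels that destroy alignment. They model speech recognition, timing errors and DNA sequencing [1, 6]. Much is known about recovering a short string from many independent traces [5, 7, 12], and about the related problem of population recovery [8, 11, 14]. To our knowledge, no universal filter has been available for one trace of an arbitrary sequence.

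We construct such a filter. The expected loss of a map depends only on the clean sequence ahead of the channel's current position. That position is unknown, but the outputs still to come form a fresh trace starting exactly there, whatever the experts have learned from the past. We estimate losses from those outputs by matrix products, continue the estimates analytically when they diverge, and pass them to a predictor in installments.

The broad conclusion drawn in [18] is that noise makes no fundamental difference to sequential decisions. For the deletion channel, we show that this holds for $\delta<1/2$ and fails for $\delta>1/2$. In the latter range, no filter achieves the prediction rate even against two experts.

Section 2 states the main results. Section 3 supplies a prediction bound, which Section 4 turns into filters. Section 5 proves the converse. Section 6 treats finite-state filters and edit distance, and Section 7 compares the methods with earlier ones.

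## 2 Problem Formulation and Main Results

The alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, and $\mathbf x\in\mathcal X^\infty$ is an individual sequence. A pointer starts at $x_1$. When it points to a symbol $a$, the channel uses fresh randomness to make one of the following moves.

- **Deletion**, with probability $\delta_a$: the pointer advances and nothing is emitted.
- **Insertion** of $z$, with probability $\Gamma(a,z)$: $z$ is emitted and the pointer stays.
- **Transmission** as $z$, with probability $T(a,z)$: $z$ is emitted and the pointer advances.

We assume throughout that

$$T+\Gamma\quad\text{and}\quad T+\operatorname{diag}(\delta_a)\,\Gamma\quad\text{have full row rank.}\tag{1}$$

In particular, $\delta_*=\max_a\delta_a<1$. For a DMC, (1) is the assumption of [18]. Let $A$ be the largest absolute row sum of a right inverse of the second matrix. Then $A\ge1$.

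The *standard channel* has $\delta_a=\delta$, $T=\tau\Pi$ and $\Gamma(a,\cdot)=\iota\,\nu\Pi$. Here $\delta+\iota+\tau=1$, $\tau>0$, $\Pi$ is a DMC of full row rank, and $\nu$ is a distribution on $\mathcal X$. It satisfies (1), because $\tau I+c\,\mathbf 1\nu$ is invertible for $c\ge0$. The deletion channel is the case $\iota=0$, $\Pi=I$. Condition (1) also admits duplications and symbol-dependent error rates.

Fix $k\ge1$ and group the outputs $Z_1,Z_2,\ldots$ into blocks $Y_1,Y_2,\ldots$ of length $k$. Step $t$ ends with the move that completes $Y_t$. The *segment* $S_t\in\mathcal X^*$ is the string of clean symbols that the pointer passes during step $t$. A filter $\hat{\mathbf X}$, possibly randomized, produces $\hat X_t\in\hat{\mathcal X}$ from $Y^t$. Its normalized loss is

$$L_{\hat{\mathbf X}}=\frac1n\sum_{t=1}^n\Lambda(S_t,\hat X_t),\qquad \Lambda:\mathcal X^*\times\hat{\mathcal X}\to[0,1].$$

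For a DMC and $k=1$ we have $S_t=x_t$, which is the usual filtering problem.

If $\hat{\mathcal X}$ consists of strings of length at most $m$, the edit distance $d$ fits this framework through

$$\Lambda(S,\hat x)=\frac{d(S,\hat x)-|S|+m}{2m}.\tag{2}$$

We say that a loss has *span* $K$ if $\Lambda(S,\cdot)$ is constant whenever $|S|>K$. The segment-error loss $\mathbf 1\{S\ne\hat x\}$ and any capped edit distance have finite span.

The minimax regret is

$$R_n(N)=\sup_{|\mathcal G|\le N}\ \inf_{\hat{\mathbf X}}\ \sup_{\mathbf x}\ E\Big[L_{\hat{\mathbf X}}-\min_{g\in\mathcal G}L_g\Big],$$

where $\mathcal G$ ranges over sets of deterministic filters with unrestricted memory. We take $N\ge2$ and $r=(\ln N)/n\le1$. Positive constants $c,C$ may change from line to line. They may depend on the channel, $k$ and the loss, but never on $n$, $N$, $\mathcal G$ or $\mathbf x$.

**Theorem 1** *For every channel satisfying (1), every $k$ and every loss,*

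$$R_n(N)\le C\,r^{c}.$$

*If $\delta_*<1/(8A|\mathcal X|)$, one can take $c=1/2$.*

For the standard channel, put

$$\sigma=\frac{\delta+\iota}{\tau+\iota},\qquad 
\underline R(r)=\begin{cases}\sqrt r,&\delta\le\tau,\\ r^{1/(2\sigma)}/\ln^2(e/r),&\delta>\tau.\end{cases}$$

**Theorem 2** *Consider a standard channel with $\delta>0$ and $|\mathcal X|\ge2$.*

1. *For every $k$ and every loss of span $K$,*
$$R_n(N)\le\begin{cases}C\sqrt r,&\delta<\tau,\\ C\,r^{1/(2\sigma)}\ln^{K+2}(e/r),&\delta\ge\tau.\end{cases}$$
2. *For $k=1$, there is a loss of span $4$ for which $R_n(N)\ge c\,\underline R(r)$.*
3. *For the binary deletion channel, $k=1$, and the segment-error loss with $\{1,01\}\subseteq\hat{\mathcal X}$, we have $R_n(2)\ge c\,\underline R(1/n)$ for $n\ge2$.*

Thus, when restoring deleted bits, the price of matching the better of two filters is

$$n^{-\min\{1/2,\ (1-\delta)/(2\delta)\}+o(1)}.$$

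Theorem 3 below also gives the upper bounds with high probability.

## 3 Prediction with Losses Paid in Installments

Suppose that expert $g$ incurs the loss $\ell_t(g)=\sum_{j\ge1}\ell_{t,j}(g)$ in round $t$, and that $\ell_{t,j}$ is revealed at the end of round $t+j-1$. Assume

$$|\ell_{t,j}(g)|\le\beta_j,\qquad \sum_j j\beta_j\le B,\qquad B\ge1.\tag{3}$$

This is a full-information relative of delayed prediction [16] and composite feedback [3]. Let $c_m=\sum_{j\le m}\ell_{m-j+1,j}$ be the vector of installments revealed in round $m$. Define

$$p_t(g)\propto\exp\Big(-\eta\sum_{m<t}c_m(g)\Big),\qquad \eta=\sqrt r/B.\tag{4}$$

**Lemma 1** *For every array satisfying (3),*

$$\sum_{t\le n}\langle p_t,\ell_t\rangle-\min_g\sum_{t\le n}\ell_t(g)\le4B\sqrt{n\ln N}+2B.$$

*Proof:* Since $|c_m(g)|\le B$, the exponential-weights bound [4, Theorem 2.2] gives

$$\sum_{m\le n}\langle p_m,c_m\rangle-\min_g\sum_{m\le n}c_m(g)\le\frac{\ln N}{\eta}+\frac{\eta nB^2}{2}.$$

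Differentiating the weights along one update shows that $\|p_{m+1}-p_m\|_1\le2\eta B$. Pairing each $\ell_{t,j}$ with $p_t$ instead of $p_{t+j-1}$ therefore costs at most $2\eta Bn\sum_j j\beta_j\le2\eta nB^2$. The installments outstanding after round $n$ contribute at most $\sum_j(j-1)\beta_j\le B$ to each of the two sums. Substituting $\eta$ completes the proof. □

## 4 From Prediction to Filtering

### 4-A The Reduction

As in [18], a *strategy* is a map $s:\mathcal Z^k\to\hat{\mathcal X}$, and a filter $g$ uses the strategy $s_t^g=g_t(Y^{t-1},\cdot)$ in step $t$. Let

$$\rho_s(\mathbf x)=E_{\mathbf x}\Lambda(S_1,s(Y_1)).$$

An *estimator* is a series $\psi(\mathbf z)=\sum_{j\ge1}\psi_j(z^j)$. Its norm is $\|\psi\|=\sum_j j\sup|\psi_j|$, and its *bias* for a function $\rho$ is $\sup_{\mathbf x}|E_{\mathbf x}\psi(\mathbf Z)-\rho(\mathbf x)|$. We allow complex estimators in constructions and take real parts at the end.

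Suppose that each $\rho_s$ has an estimator $\psi^s$ with bias at most $\varepsilon$, and that $\sum_s\|\psi^s\|\le B$, where $B\ge1$. Set

$$\ell_{t,j}(g)=\psi_j^{s_t^g}\big(Z_{(t-1)k+1},\ldots,Z_{(t-1)k+j}\big),\qquad \lambda_t(g)=\Lambda(S_t,s_t^g(Y_t)).$$

These installments are known by the end of step $t+j-1$ and satisfy (3). Let $\mathcal F_t$ be generated by all channel moves and outputs through step $t$. The following lemma is proved in Appendix A.

**Lemma 2** *If each $\pi_t$ is an $\mathcal F_{t-1}$-measurable distribution on $\mathcal G$, then for $v>0$,*

$$P\Big(\Big|\sum_{t\le n}\langle\pi_t,\lambda_t-\ell_t\rangle\Big|>n\varepsilon+v\Big)\le2\exp\Big(-\frac{v^2}{18B^2n}\Big).$$

Our filter draws $g$ from $p_t$ in each step and copies its reconstruction.

**Theorem 3** *There is an absolute constant $C$ such that, for every $\mathbf x$ and $u>0$, with probability at least $1-e^{-u}$,*

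$$L_{\hat{\mathbf X}}-\min_{g\in\mathcal G}L_g\le2\varepsilon+CB\sqrt{(\ln N+u)/n}.$$

*Consequently, $R_n(N)\le2\varepsilon+CB\sqrt r$.*

*Proof:* Apply Lemma 2 to $p_t$ and to each of the $N$ point masses. Given the channel's moves and outputs, the filter's draws are independent, so Hoeffding's inequality compares its cumulative loss with $\sum_t\langle p_t,\lambda_t\rangle$. A union bound and Lemma 1 give the first assertion. Integrating the tail gives the second. □

### 4-B Matrix Estimators

For $K\times K$ matrices $M_a,W_z$ and vectors $v_a,b_z\in\mathbb C^K$, define

$$F(\mathbf x)=\sum_{i\ge1}M_{x_1}\cdots M_{x_{i-1}}v_{x_i},\qquad 
\Psi(\mathbf z)=\sum_{j\ge1}W_{z_1}\cdots W_{z_{j-1}}b_{z_j}.$$

**Lemma 3** *Suppose that $F$ converges uniformly, that $\max_z\|W_z\|<1$ in some operator norm, and that for every $a$,*

$$\sum_zW_z\big(T(a,z)I+\Gamma(a,z)M_a\big)=M_a-\delta_aI,\tag{5}$$

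$$\sum_z(T+\Gamma)(a,z)\,b_z=v_a-\sum_z\Gamma(a,z)W_zv_a.\tag{6}$$

*Then $E_{\mathbf x}\Psi(\mathbf Z)=F(\mathbf x)$ for all $\mathbf x$.*

*Proof:* Put $\Phi(\mathbf x)=E_{\mathbf x}\Psi(\mathbf Z)$. Conditioning on the first move gives

$$\Phi(a\mathbf x)=\delta_a\Phi(\mathbf x)+\sum_z\Gamma(a,z)\big(b_z+W_z\Phi(a\mathbf x)\big)+\sum_zT(a,z)\big(b_z+W_z\Phi(\mathbf x)\big).$$

Since $F(a\mathbf x)=v_a+M_aF(\mathbf x)$, equations (5) and (6) show that $F$ satisfies the same recursion. On bounded functions, the right-hand side is a contraction with factor $\delta_*+(1-\delta_*)\max_z\|W_z\|<1$. Hence $\Phi=F$. □

By (1), equation (6) can always be solved using a fixed right inverse of $T+\Gamma$. It remains to solve (5).

To detect a word $y\in\mathcal X^K$, we use

$$N_a=\sum_{l<K}\mathbf 1\{a=y_l\}\,e_le_{l+1}^{\mathsf T},\qquad v_a=\mathbf 1\{a=y_K\}\,e_K.$$

If $M_a=\gamma N_a$, the first coordinate of $F(\mathbf x)$ is $\gamma^{K-1}\mathbf 1\{x^K=y\}$.

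### 4-C Proof of Theorem 1

Here we use Euclidean operator norms, so that $\|N_a\|\le1$, and constants do not depend on $K$.

**Solving (5) locally.** The left side of (5) is linear in $(W_z)$. At $M_a=\delta_aI$, this linear map has a right inverse of norm at most $A$, where a tuple of matrices carries the maximum of their norms. If

$$\max_a\|M_a-\delta_aI\|\le\frac1{4A},\tag{7}$$

the map changes by at most $1/(4A)$. A Neumann series then gives a right inverse of norm at most $4A/3$, continuous in $(M_a)$. Thus (5) has a solution with $\|W_z\|\le1/3$, and the first coordinate of $\Psi$ has estimator norm at most $C$.

**Continuation.** Put $\gamma=\min\{1/(8A),(1-\delta_*)/2\}$ and $M_a=\zeta\delta_aI+\gamma N_a$. Let $f(\zeta)$ be the first coordinate of $F(\mathbf x)$, and choose $R>1$ with $R\delta_*+\gamma<1$. Then:

- $f$ is analytic and bounded by $C$ on $|\zeta|<R$;
- $f(0)=\gamma^{K-1}\mathbf 1\{x^K=y\}$;
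- at points of this disc with $|\zeta-1|\le\gamma$, (7) holds, so $f(\zeta)$ has an unbiased estimator of norm at most $C$.

Map the unit disc conformally onto $\{|\zeta|<R\}$ by $\xi\mapsto\zeta(\xi)$, with $\zeta(0)=1$, and let $\zeta(\xi_0)=0$. The first $m$ Taylor terms of $f(\zeta(\xi))$, evaluated at $\xi_0$, approximate $f(0)$ within $C|\xi_0|^m$. By Cauchy's formula, their sum is an integral of $f(\zeta(\xi))$ over a fixed small circle, against a measure of total variation at most $C^m$. Integrate the unbiased estimators against the same measure, and sum over words $y$. It follows that every function of $x^K$ bounded by one has an estimator with

$$\text{bias}\le C^K|\xi_0|^m,\qquad \text{norm}\le C^{K+m}.\tag{8}$$

**Truncation.** Let $\rho_{s,K}$ be the contribution to $\rho_s$ of the event that step 1 makes no move at a position beyond $K$. It depends only on $x^K$. Outside this event, fewer than $k$ of the first $K$ positions emit anything. Thus, for $K>k$,

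$$|\rho_s-\rho_{s,K}|\le K^k\delta_*^{K-k}.\tag{9}$$

Take $K$ and then $m$ to be suitable multiples of $\ln(e/\varepsilon)$. Equations (8) and (9) give bias at most $\varepsilon$ with $B\le C\varepsilon^{-p}$, for some constant $p$. Theorem 3 with $\varepsilon=r^{1/(2p+2)}$ proves the first assertion.

If $\delta_*<1/(8A|\mathcal X|)$, then $\gamma=1/(8A)$ and (7) already holds at $\zeta=0$. Every function of $x^K$ bounded by one then has an unbiased estimator of norm at most $C(|\mathcal X|/\gamma)^K$. Apply this to the terms of the telescoping series

$$\rho_s=\rho_{s,k+1}+\sum_{K>k}(\rho_{s,K+1}-\rho_{s,K}).$$

By (9), the norms are summable. Theorem 3 now applies with $\varepsilon=0$ and constant $B$. □

### 4-D Proof of Theorem 2, Part 1

Setting $\Lambda(S,\cdot)=0$ for $|S|>K$ changes no regret and makes each $\rho_s$ a function of $x^K$. It therefore suffices to estimate $\mathbf 1\{x^K=y\}$. Constants may now depend on $K$.

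The number of outputs emitted at one position has generating function

$$G(w)=\frac{\delta+\tau w}{1-\iota w}.$$

The map $h(\zeta)=(1+\zeta)/(1-\zeta)$ takes the unit disc onto the right half-plane. Direct calculation gives, for $|w|,|\zeta|<1$,

$$h(G(w))=\sigma+\frac{\delta+\tau}{\tau+\iota}\,h(w),\qquad 
1-|\zeta|\ge\frac{2\operatorname{Re}h(\zeta)}{|1+h(\zeta)|^2}.\tag{10}$$

Take $M_a=\zeta I+N_a$. The first coordinate of $F$ is

$$f(\zeta)=\sum_{i_1<\cdots<i_K}\mathbf 1\{x_{i_1}\cdots x_{i_K}=y\}\,\zeta^{i_K-K}.$$

Hence $f(0)=\mathbf 1\{x^K=y\}$ and $|f(\zeta)|\le(1-|\zeta|)^{-K}$.

**Solving (5) globally.** Let $\zeta=G(w)$ with $|w|<1$, and let $H$ satisfy $\Pi H=I$. Define

$$\bar M=\sum_a\nu(a)M_a,\qquad \bar V=(\bar M-\delta I)(\tau I+\iota\bar M)^{-1},$$

$$V_a=\tau^{-1}(M_a-\delta I-\iota\bar VM_a),\qquad W_z=wI+\sum_aH(z,a)(V_a-wI).$$

The inverse is uniformly bounded, since $\tau+\iota\zeta=(\tau+\iota\delta)/(1-\iota w)$. We have $\sum_a\nu(a)V_a=\bar V$ and $\sum_z\Pi(a,z)W_z=V_a$, which give (5).

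Each $V_a$, and hence each $W_z$, equals $wI$ plus a bounded strictly upper triangular matrix. After a diagonal rescaling of coordinates, all $W_z$ have norm below one, so Lemma 3 applies. In the expansion of a product of these matrices, every nonzero term has at most $K-1$ strictly triangular factors. Therefore $f(G(w))$ has an unbiased estimator of norm at most

$$C\sum_{i<K}\sum_{j>i}j\binom{j-1}{i}|w|^{j-1-i}\le C(1-|w|)^{-K-1}.\tag{11}$$

If $\delta<\tau$, choose $w=-\delta/\tau$. Then $G(w)=0$, and Theorem 3 gives $C\sqrt r$.

**The case $\delta\ge\tau$.** Now $\sigma\ge1$. We use a Carleman-type formula [2]. For $\lambda\ge2$, let

$$Q(\xi)=\frac{e^{\lambda(\xi-1)}}{2\pi i(\xi-1)}\Big(\frac2{1+\xi}\Big)^{2K+4}.$$

The residue theorem, with both lines oriented upward, gives

$$f(0)=\Big(\int_{\operatorname{Re}\xi=\sigma+1/\lambda}-\int_{\operatorname{Re}\xi=1/\lambda}\Big)f(h^{-1}(\xi))\,Q(\xi)\,d\xi.$$

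The horizontal contributions vanish by (10). Also by (10), the second integral has modulus at most $C\lambda^Ke^{-\lambda}$.

On the first line, $h^{-1}(\xi)=G(w)$ with $1-|w|\ge c/(\lambda|1+\xi|^2)$. Substitute the estimator from (11) into that integral. Since $|\xi-1|\ge1/\lambda$ there, we obtain

$$\varepsilon\le C\lambda^Ke^{-\lambda},\qquad B\le C\lambda^{K+2}e^{\lambda(\sigma-1)}.$$

Theorem 3 with $\lambda=2+\ln(1/r)/(2\sigma)$ completes the proof. □

## 5 The Converse

Fix $\beta\in(0,1]$. Let $P$ be the distribution on the nonnegative integers with $P(j)\propto(j+1)^{-3}$ for $j\ge1$ and $P(0)=\beta P(1)$. It has finite mean. The next lemma, proved in Appendix B, provides two run-length distributions that the channel makes nearly indistinguishable.

**Lemma 4** *For every $\alpha>0$ there is $c_\alpha>0$ with the following property. For every integer $q\ge1$, there are distributions $P_+,P_-$ with $|P_\pm-P|\le P/2$ such that*

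$$P_\pm(0)-\beta P_\pm(1)=\pm\Delta,\qquad \Delta\ge c_\alpha\,\underline R(1/q),\qquad 
\mathrm{TV}(Q_+^{\otimes q},Q_-^{\otimes q})\le\alpha.$$

*Here $Q_\pm$ is the law of the number of outputs emitted at $J\sim P_\pm$ consecutive positions.*

### 5-A Proof of Theorem 2, Part 2

**The loss.** Choose $\varphi:\mathcal X\to[-1,1]$ with $\nu$-mean zero and a *marker* symbol $a_*$ with $\varphi(a_*)\ne0$. Put

$$\chi(a_1a_2a_3a_4)=\tfrac12\varphi(a_1)\big(\varphi(a_2)-\varphi(a_3)\big),$$

and let $\chi$ vanish on strings of other lengths. Take $\hat{\mathcal X}=\{-1,1\}$ and $\Lambda(S,\hat x)=(1-\hat x\chi(S))/2$.

**The experts.** Divide the steps into at most $\log_2N$ intervals of length at most $m=\lceil n/\lfloor\log_2N\rfloor\rceil$. Let $\mathcal G$ consist of the sign sequences that are constant on each interval.

**The input.** It suffices to bound the average regret for a random $\mathbf x$. Apply Lemma 4 with $\beta=1$ and $q=C_1m$. The integer $C_1$ and then $\alpha$ will be chosen below. Form $\mathbf x$ from words of the shape

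$$a_*,\quad J\text{ background symbols},\quad a_*,\quad 2\text{ background symbols}.$$

Background symbols are independent with law $\nu$. The words come in groups of $q$. Group $i$ has an independent uniform sign $\theta_i$, and its lengths $J$ are independent with law $P_{\theta_i}$.

Let $E_t$ be the event that step $t$ starts at the first marker of a word, and let $\theta(t)$ be the sign of the group in which the step starts. The last symbol of word $i$ is transmitted with probability at least $\tau$. By Markov's inequality, the first $i$ words emit at least $n$ outputs with probability at most $Ci/n$. Sum over $i\le cn$, and recall that $E_1$ always occurs. This gives

$$\sum_{t\le n}\Pr(E_t)\ge c_1n.\tag{12}$$

**The loss in one step.** Condition on all signs, the past of the channel, the symbols already passed, and the roles of all positions up to the pointer. A segment has length four after either three deletions and a transmission, or four deletions and an insertion. In both cases, its first three symbols have affected no output.

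The conditional mean of $\chi(S_t)\mathbf 1\{Z_t=z\}$ is therefore zero if the step starts at a background symbol or a second marker. At a first marker, $J$ is fresh and only $J=0,1$ contribute. In those two cases the fourth symbol is background, so the conditional mean is

$$2c_0\,\Delta\,\theta(t)\,(\nu\Pi)(z),\qquad c_0=\tfrac14(\delta^3\tau+\delta^4\iota)\varphi(a_*)^2.$$

Hence, for any strategy $s_t$ determined by the conditioning,

$$E\Lambda(S_t,s_t(Z_t))=\tfrac12-c_0\Delta\,E[\mathbf 1_{E_t}\theta(t)\bar s_t],\qquad \bar s_t=\sum_z(\nu\Pi)(z)s_t(z).\tag{13}$$

**The best expert.** In each interval, use the value of $\theta(t)$ at its first step. This selects a member of $\mathcal G$. The pointer passes at most $Cn$ symbols on average, so the expected number of intervals containing a change of group is at most $Cn/q$. By (12), this choice satisfies

$$\sum_tE[\mathbf 1_{E_t}\theta(t)\bar s_t]\ge c_1n-Cmn/q\ge c_1n/2$$

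when $C_1$ is large.

**An arbitrary filter.** Let $\mathcal T$ record all output symbols, all moves outside the runs of length $J$, and the number of outputs from each such run. Given their number, the outputs of a run are independent with law $\nu\Pi$. Thus $E[\theta_i\mid\mathcal T]$ depends only on the $q$ output counts of the runs in group $i$, and its mean absolute value is at most $\alpha$.

Fix the filter's randomization. Then $\mathcal T$ determines $\bar s_t$, the event $E_t$, and the current group on $E_t$. Let $U_i$ equal $q$ plus the number of insertions at first markers in group $i$. Let $I_i$ indicate that earlier groups emit fewer than $n$ outputs. The variables $I_i$, $U_i$ and $E[\theta_i\mid\mathcal T]$ are independent. Moreover, $EU_i\le Cq$ and $\sum_iEI_i\le1+Cn/q$. Consequently,

$$\sum_tE[\mathbf 1_{E_t}\theta(t)\bar s_t]\le\sum_iE\big[I_iU_i\,|E[\theta_i\mid\mathcal T]|\big]\le C(q+n)\alpha.$$

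Since $q\le C_1n$, a small constant $\alpha$ makes this at most $c_1n/4$. By (13), the regret is at least $c_0c_1\Delta/4$. As $q$ has order $1/r$, the claim follows. □

### 5-B Proof of Theorem 2, Part 3

Apply Lemma 4 with $\beta=\delta$ and $q=C_1n$. Draw one uniform sign $\theta$, and let $\mathbf x=0^{J_1}10^{J_2}1\cdots$, with independent $J_i\sim P_\theta$. The two experts are the Bayes filters for $\theta=+$ and $\theta=-$. Given $\theta$, the excess risk of any filter over the corresponding expert is a sum of nonnegative terms, one for each $t$ and $z^t$.

After an output $1$, the unread input starts afresh. Given $\theta$ and any $Z^{t-1}$ ending in $1$, the probability that $Z_t=1$ and $S_t=\hat x$ is

$$\tau P_\theta(0)\quad\text{for }\hat x=1,\qquad \tau\delta P_\theta(1)\quad\text{for }\hat x=01.$$

For any other $\hat x$, it is at most $\tau\delta\max\{P_\theta(0),P_\theta(1)\}$, because $P_\theta(j)\le P_\theta(1)$ for $j\ge2$. Thus, under $+$, answering the next output $1$ by anything other than $1$ costs at least $c\Delta$. Under $-$, answering it by $1$ costs at least $\tau\Delta$. The two cumulative excess risks therefore sum to at least

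$$c\Delta\sum_{t=2}^n\big(\Pr\nolimits_+(Z_{t-1}=1)-v\big),$$

where $v$ is the total variation distance between the two laws of $Z^n$.

The argument for (12) shows that the probabilities in this sum total at least $c_1n$. The output of the first $q$ words depends on $\theta$ only through $q$ samples from $Q_\theta$, and it contains $Z^n$ except with probability at most $Cn/q$. Hence $v\le\alpha+C/C_1$. Taking $C_1$ large and $\alpha$ small completes the proof. □

## 6 Finite-State Filters and Stationary Sources

### 6-A Attaining the Finite-State Filterability

A finite-state filter has $\hat X_t=f(\omega_t,Y_t)$ and $\omega_{t+1}=g(\omega_t,Y_t)$, with states in a finite set $\Omega$. A Markov filter of order $m$ uses the preceding $m$ blocks as its state. Following [18], define

$$\phi=\lim_{|\Omega|\to\infty}\limsup_{n\to\infty}\min_{\text{filters on }\Omega}L,\qquad 
\mu=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{\text{order }m}L.$$

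**Theorem 4** *Under (1), for every $k$ and every loss, there is a filter such that, for every $\mathbf x$,*

$$\limsup_{n\to\infty}L_{\hat{\mathbf X}}\le\phi=\mu\qquad\text{almost surely.}$$

*Proof:* Enumerate the finite-state filters and divide time into epochs of lengths $1,2,\ldots$. In epoch $m$, compete with the first $m+1$ filters, using the estimators of Section 4-C. Conditionally on the past, Theorem 3 applies to the unread input. With $u=2\ln(m+1)$, its bound tends to zero and its failure probabilities are summable. The last incomplete epoch has length $o(n)$. Thus $\limsup(L_{\hat{\mathbf X}}-L_g)\le0$ almost surely for every finite-state $g$. There are finitely many filters on each $\Omega$, so the inequality follows.

Clearly $\phi\le\mu$. For the reverse inequality we adapt the argument of [10]. Fix $\varepsilon>0$. By truncation, choose estimators of bias at most $\varepsilon$ that depend on only $D$ blocks. By Lemma 2 and the Borel–Cantelli lemma, the true and estimated normalized losses of every finite-state filter almost surely differ by at most $\varepsilon+o(1)$.

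Fix a filter on $\Omega$ and a realization of the output. Compute mutual information under a uniformly chosen time $t\le n$. Boundary effects are $o(1)$. Since $\omega_t$ is determined by $\omega_{t-j}$ and $Y_{t-j}^{t-1}$,

$$I(\omega_t;Y_t^{t+D-1}\mid Y_{t-j}^{t-1})\le I(\omega_t;Y_{t+j}^{t+j+D-1}\mid Y_t^{t+j-1})+o(1).$$

Over $j=0,D,\ldots,(m-1)D$, the right-hand sides sum to at most $\ln|\Omega|+o(1)$. For the best such $j$, replace the state by an independent draw from its empirical law given $Y_{t-j}^{t-1}$. By Pinsker's inequality, the estimated loss changes by at most $B\sqrt{2\ln|\Omega|/m}+o(1)$. Some deterministic Markov filter of order $mD$ does at least as well as this randomized one.

Let $n\to\infty$, $m\to\infty$, $\varepsilon\to0$ and $|\Omega|\to\infty$, in that order. This gives $\mu\le\phi$. □

### 6-B A Universal Denoiser for Edit Distance

Let $S^{[n]}$ be the clean string passed while the first $n$ outputs are produced. For a stationary source, let $D_n=\inf_fE\,d(S^{[n]},f(Z^n))$. The infimum is over all noncausal denoisers designed for that source.

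**Theorem 5** *For every standard channel, there are denoisers $\hat S_n(Z^n)$, depending only on the channel, such that for every stationary source*

$$E\,d(S^{[n]},\hat S_n)=D_n+o(n).$$

*Proof:* The pointer moves independently of the source, so after any fixed number of outputs the unread input has the original law. Edit distance is subadditive under concatenation. Hence $D_n$ is subadditive and $D_n/n$ converges.

For block length $k$, let $\hat{\mathcal X}$ contain all strings of length at most $k^2$. Use the loss (2), and take all constant strategies as experts. Replacing a longer reconstruction by the empty string increases its expected distance by at most

$$E(2|S^{[k]}|-k^2)_+\le E|S^{[k]}|^2/k^2\le C,$$

where $C$ depends only on the channel.

Concatenate the reconstructions of the filter from Theorem 1. There is a threshold $n_k$, independent of the source, beyond which their expected distance from $S^{[n]}$ is at most $n(D_k+C+1)/k$. Now let $k\to\infty$ slowly enough that $n\ge n_k$. □

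## 7 Discussion

The use of strategies as predictions comes from [18], whose rate is recovered by Theorem 1 when there are no synchronization errors. The exact unbiasedness used there cannot extend to all channels. For $\delta>\tau$ and the loss of Section 5-A, unbiased estimators of finite norm would give regret $O(\sqrt r)$ by Theorem 3, contradicting Theorem 2.

Several of our analytic tools have close precedents. Generating functions and the Möbius change of variable appear in trace reconstruction [7, 12], and subword statistics are recovered by extrapolation in [5]. The ratio $\delta/(1-\delta)$ governs lossy population recovery, which was studied in [8, 11] and whose sharp exponent was found by Polyanskiy, Suresh and Wu [14]. Appendix B adapts their extremal construction. Those works estimate a fixed object from independent samples with a known starting point. Here there is one unaligned trace, and the losses belong to experts that may depend arbitrarily on its past. Lemma 3 also permits symbol-dependent insertions and deletions.

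Several questions remain. Theorem 2 leaves a logarithmic gap for $\delta\ge\tau$. We have not determined the optimal exponent for all symbol-dependent channels or for losses of infinite span, and we do not claim that (1) is necessary. For individual sequences, the loss is measured segment by segment. Optimality in global edit distance is proved only for stationary sources.

## 8 Conclusion

Universal filtering does not require synchronization. Under a rank condition, one trace suffices to compete with any subexponential set of filters at every deletion rate below one. On the standard channel, losses of finite span admit the regret rate of prediction when deletions are less likely than transmissions. When they are more likely, the optimal exponent falls to $(\tau+\iota)/(2(\delta+\iota))$.

## Appendix

### A Proof of Lemma 2

Given $\mathcal F_{t-1}$, the strategies $s_t^g$ and the unread input are fixed, and the channel starts afresh on that input. Therefore $\xi_t=\langle\pi_t,\lambda_t-\ell_t\rangle$ satisfies $|E[\xi_t\mid\mathcal F_{t-1}]|\le\varepsilon$.

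Consider the Doob martingale of $\sum_{t\le n}(\xi_t-E[\xi_t\mid\mathcal F_{t-1}])$ with respect to $(\mathcal F_m)_{m\ge0}$. The centered installment $(t,j)$ has conditional mean zero given $\mathcal F_{t-1}$ and is $\mathcal F_{t+j-1}$-measurable. It affects only the increments $m=t,\ldots,t+j-1$, each by at most $2\beta_j$. The centered true loss of step $t$ affects only increment $t$, by at most one.

The increments thus have deterministic bounds $d_m$ with $d_m\le3B$ and $\sum_md_m\le3Bn$. Hence $\sum_md_m^2\le9B^2n$. Azuma's inequality and bounded convergence give the claim. □

### B Proof of Lemma 4

For $\lambda\ge1$, let

$$f(\zeta)=(1-\zeta)^6e^{-\lambda h(\zeta)}=\sum_jf_j\zeta^j.$$

Since $h'(\zeta)=2/(1-\zeta)^2$, the function $f$ and its first three derivatives are bounded by $C\lambda^3e^{-\lambda\operatorname{Re}h(\zeta)}$ on the unit disc. The first three derivatives of $G$ are bounded there, and $\operatorname{Re}h(G(w))\ge\sigma$ by (10). Cauchy's estimates yield

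$$|f_j|\le\frac{C\lambda^3}{(j+1)^3},\qquad |(f\circ G)_j|\le\frac{C\lambda^3e^{-\lambda\sigma}}{(j+1)^3}.\tag{14}$$

Also $\sum_jf_j=0$, $f_0=e^{-\lambda}$ and $f_1=-(6+2\lambda)e^{-\lambda}$. For all $\eta$ below a fixed constant, $P_\pm(j)=P(j)\pm\eta\lambda^{-3}f_j$ are therefore distributions within $P/2$ of $P$, and

$$\Delta\ge2\beta\eta\lambda^{-2}e^{-\lambda}.\tag{15}$$

Let $Q_0$ be the law of the output count when $J\sim P$. We claim that $Q_0(j)\ge c(j+1)^{-3}$. For $j=0$, use $Q_0(0)\ge P(0)$. For $j\ge1$, the $j$th output on an infinite input is a transmission with probability at least $\tau$. By Markov's inequality, for a large constant $C$, it is a transmission from a position $i\le Cj$ with probability at least $\tau/2$. On that event, the first $i$ positions emit exactly $j$ outputs. Hence $Q_0(j)\ge(\tau/2)\min_{i\le Cj}P(i)$, which proves the claim.

The generating function of $Q_\pm-Q_0$ is $\pm\eta\lambda^{-3}f\circ G$. By (14), $|Q_\pm/Q_0-1|\le C\eta e^{-\lambda\sigma}$. Bound relative entropy by $\chi^2$-divergence, and apply Pinsker's inequality and the triangle inequality. This gives

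$$\mathrm{TV}(Q_+^{\otimes q},Q_-^{\otimes q})\le C\sqrt q\,\eta e^{-\lambda\sigma}.$$

If $\sigma\le1$, take $\lambda=1$ and $\eta=\eta_0/\sqrt q$. If $\sigma>1$, take $\lambda=1+(\ln q)/(2\sigma)$ and $\eta=\eta_0$. For a sufficiently small $\eta_0$ depending on $\alpha$, the distance is at most $\alpha$, and (15) gives the required bound on $\Delta$. □
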